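\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\spn}{\operatorname{sp}}

\title{An Elementary Proof of the Policy Space Compression Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning, a \emph{compression} of the policy space is a finite set of policies whose state-action distributions cover those of all the others up to a R\'enyi divergence $\sigma$. \citet{mutti2022} state that the best policy in such a set loses at most $\Rmax\sqrt{\log\sigma}/(1-\gamma)$ on any task. Their proof rests on Pinsker's inequality and on the monotonicity of R\'enyi divergences. In this paper, we give a proof that needs neither: it takes the expectation of a quadratic function of the importance weight. The argument yields the exact worst-case loss for every $\sigma$. The stated bound follows for nonnegative rewards. For signed rewards we show that it is false in general, and we obtain it with an extra factor $\sqrt2$. Finally, we revisit the sample-based guarantees of the same work. Those for policy evaluation hold as stated, whereas the one for off-policy optimization needs a dimension factor.
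\end{abstract}

\section{INTRODUCTION}

In Reinforcement Learning (RL)~\citep{sutton2018}, an agent searches a family of policies for one that collects a large discounted reward. The family is usually infinite, but a policy affects the return only through the distribution it induces over states and actions. This suggests keeping a few \emph{representative} policies, chosen before the reward is known, whose distributions approximate all the others.

\citet{mutti2022} formalized this idea as \emph{policy space compression}. They justify it with a guarantee that the best representative is nearly optimal for every reward (``Policy Optimization in $\Theta_\sigma$'', in their Section~6.2). We regard this as their main theorem, since it is the one showing that a compression preserves what the policy space can achieve. Its hypothesis bounds a second moment and its conclusion compares two means. Yet its proof passes through total variation and relative entropy, and it delegates the work to two inequalities from information theory. This motivates the following question:
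\begin{center}
\emph{Can the loss of a compression be read directly from the first two moments of the importance weight?}
\end{center}

We show that it can, and that doing so gives the best possible bound. First, we recall the guarantee and observe that, with signed rewards, it cannot be proved as printed because it is false (Section~\ref{sec:problem}). Then, we prove its sharp form from two algebraic identities, and we recover the printed bound for every value of $\sigma$ and every reward range for which it is valid (Section~\ref{sec:main}). In Section~\ref{sec:sampling}, we treat the other RL guarantees of the same work. In Section~\ref{sec:numerical}, we compare the constants. The moment inequality at the center of our argument is classical, and Section~\ref{sec:related} says what we owe to whom. All proofs are in Appendix~\ref{apx:proofs}, and they invoke no result from the works we cite.

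\section{PRELIMINARIES}

In this section, we fix the notation. Logarithms are natural, and $u_+:=\max\{u,0\}$.

\subsection{Controlled Markov Processes}

A Controlled Markov Process (CMP) $\mathcal M$ consists of measurable state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel, an initial distribution, and a discount $\gamma\in[0,1)$. Each policy $\theta$ in a policy space $\Theta$ induces a probability distribution on $\mathcal S\times\mathcal A$,
\[
d_\theta:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Pr\nolimits_\theta\big((s_t,a_t)\in\cdot\,\big).
\]
If there is only one state, $d_\theta$ is just the distribution of the action.

\subsection{Policy Optimization}

A reward is a measurable function $R:\mathcal S\times\mathcal A\to[-\Rmax,\Rmax]$, with $\Rmax>0$. Its \emph{span} is $\spn(R):=\sup R-\inf R\le2\Rmax$. Policy optimization seeks to maximize the performance $J(\theta):=\E_{d_\theta}[R]/(1-\gamma)$.

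\subsection{Importance Sampling and R\'enyi Divergence}

For probability distributions $p\ll q$, the importance weight is the density $w=\mathrm dp/\mathrm dq$, and the exponentiated 2-R\'enyi divergence is $D_2(p\|q):=\E_q[w^2]$. It is $+\infty$ if $p\not\ll q$. Thus $D_2(p\|q)\le\sigma$ gives
\begin{equation}\label{eq:moments}
w\ge0,\qquad \E_q[w]=1,\qquad \E_q[w^2]\le\sigma.
\end{equation}
In particular $0\le\E_q[(w-1)^2]\le\sigma-1$, so that $\sigma\ge1$. Given i.i.d.\ samples $x_1,\dots,x_N$ from $d_{\theta'}$ and $w=\mathrm dd_\theta/\mathrm dd_{\theta'}$, the Importance Sampling (IS) estimate of $J(\theta)$ is
\begin{equation}\label{eq:is}
\widehat J(\theta/\theta'):=\frac1{(1-\gamma)N}\sum_{n=1}^N w(x_n)R(x_n).
\end{equation}

\section{THE COMPRESSION LOSS PROBLEM}\label{sec:problem}

We start from the object that the guarantee is about.

\begin{definition}[$\sigma$-compression, \citealp{mutti2022}]
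A finite set $\Theta_\sigma\subseteq\Theta$ is a $\sigma$-compression of $\Theta$ in $\mathcal M$ if every $\theta\in\Theta$ has a \emph{representative} $\theta'\in\Theta_\sigma$, meaning that $D_2(d_\theta\|d_{\theta'})\le\sigma$.
\end{definition}

For a given reward, the \emph{loss} of the compression is
\[
\epsilon:=\sup_{\theta\in\Theta}J(\theta)-\max_{\theta'\in\Theta_\sigma}J(\theta')\ \ge 0.
\]
The theorem of \citet{mutti2022} asserts that, for all rewards with values in $[-\Rmax,\Rmax]$,
\begin{equation}\label{eq:printed}
\epsilon\le\frac{\Rmax}{1-\gamma}\sqrt{\log\sigma}.
\end{equation}

This statement needs a correction. Take one state, two actions with rewards $\Rmax$ and $-\Rmax$, and let $\Theta$ contain all policies. The uniform policy alone is a $2$-compression, since $2p^2+2(1-p)^2\le2$ for $p\in[0,1]$. Its loss is $\Rmax/(1-\gamma)$, which violates~\eqref{eq:printed} because $\log2<1$.\footnote{Base-two logarithms do not help. With four actions, one of reward $\Rmax$ and three of reward $-\Rmax$, the uniform policy is a $4$-compression, and $(1-\gamma)\epsilon/\Rmax=3/2>\sqrt{\log_24}$.} The slip in the original proof is the step $\|p-q\|_1\le\sqrt{\mathrm{KL}(p\|q)}$, where Pinsker's inequality only gives $\sqrt{2\,\mathrm{KL}(p\|q)}$. The problem is therefore to find the true worst-case loss, which we do next.

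\section{A PROOF BY QUADRATIC MAJORANTS}\label{sec:main}

Let $w$ be the importance weight of a policy with respect to its representative. The policy can gain over the representative only where $w>1$, so the quantity to control is $\E[(w-1)_+]$. By~\eqref{eq:moments}, we can bound the expectation of any convex quadratic function of $w$. Hence it is enough to find one that lies above both $0$ and $w-1$. Two identities provide it:
\begin{align}
\frac{(w-1+t)^2}{4t}&=w-1+\frac{(w-1-t)^2}{4t}, && t>0,\label{eq:first}\\[2pt]
\frac{w^2}{\sigma^2}+\Big(1-\frac2\sigma\Big)w&=w-1+\Big(1-\frac w\sigma\Big)^2, && \sigma\ge2.\label{eq:second}
\end{align}
In each line, the left side is nonnegative for $w\ge0$, and the right side is at least $w-1$. Taking expectations gives the following case of the inequality of \citet{scarf1958}.

\begin{lemma}[Excess Weight]\label{lem:excess}
Let $w\ge0$ be a random variable with $\E[w]=1$ and $\E[w^2]\le\sigma$. Then
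\[
\E[(w-1)_+]\le g(\sigma):=
\begin{cases}
\frac12\sqrt{\sigma-1}&\text{if }1\le\sigma\le2,\\[2pt]
1-1/\sigma&\text{if }\sigma\ge2.
\end{cases}
\]
\end{lemma}

The guarantee follows in one line.

\begin{theorem}[Loss of a Compression]\label{thm:main}
Let $\Theta_\sigma$ be a $\sigma$-compression of $\Theta$ in $\mathcal M$, and let $R$ be a reward. Then
\[
\epsilon\ \le\ \frac{\spn(R)}{1-\gamma}\,g(\sigma)\ \le\ \frac{\spn(R)}{1-\gamma}\sqrt{\frac{\log\sigma}2}.
\]
\end{theorem}

The theorem makes no assumption on the state and action spaces, the parameterization, or the number of representatives. The logarithm plays no role in the argument, and the second inequality is there only for comparison with~\eqref{eq:printed}. The first inequality cannot be improved.

\begin{proposition}[Tightness]\label{prop:tight}
For every $\sigma\ge1$, every $\gamma\in[0,1)$, and every $a<b$, there are a CMP with one state and two actions, a policy space, a $\sigma$-compression, and a reward with values $a$ and $b$ such that $\epsilon=(b-a)\,g(\sigma)/(1-\gamma)$.
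\end{proposition}

Thus, for each $\sigma$ and each reward range, either Theorem~\ref{thm:main} implies the printed bound or Proposition~\ref{prop:tight} refutes it. The main cases are the following.

\begin{corollary}[The Logarithmic Bound]\label{cor:printed}
Let $\Theta_\sigma$ be a $\sigma$-compression of $\Theta$ in $\mathcal M$.
\begin{enumerate}
\item[(i)] The bound~\eqref{eq:printed} holds whenever $\spn(R)\le\sqrt2\,\Rmax$, and in particular for rewards in $[0,\Rmax]$.
\item[(ii)] For all rewards in $[-\Rmax,\Rmax]$, we have $\epsilon\le\frac{\Rmax}{1-\gamma}\sqrt{2\log\sigma}$.
\item[(iii)] There is $\sigma_0\in(45,46)$ such that, for a given $\sigma>1$, the bound~\eqref{eq:printed} holds in all instances with rewards in $[-\Rmax,\Rmax]$ if and only if $\sigma\ge\sigma_0$.
\end{enumerate}
\end{corollary}

Part~(ii) is what the original argument gives once its constant is repaired.

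\section{GUARANTEES FROM SAMPLES}\label{sec:sampling}

So far we have compared exact performances. \citet{mutti2022} also state guarantees for an agent that only sees samples from the representatives $\Theta_\sigma=\{\theta_1,\dots,\theta_K\}$. We first consider policy evaluation (Section~\ref{sec:evaluation}) and then off-policy optimization (Section~\ref{sec:offpolicy}). Throughout, we draw $N_k$ samples from each $d_{\theta_k}$, all independently, and we fix $\delta\in(0,1)$.

\subsection{Policy Evaluation}\label{sec:evaluation}

Their theorem on IS evaluation and their corollary on multiple IS are both correct. If we allow $N_k=0$, the two become one statement, which a single calculation proves without the variance lemmas used there. The calculation is the standard one~\citep{metelli2018,papini2019}, and we claim no novelty for it.

\begin{theorem}[Evaluation Error]\label{thm:evaluation}
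Let $N=\sum_kN_k\ge1$, let $\Phi=\sum_k\frac{N_k}Nd_{\theta_k}$, and let $\theta\in\Theta$ satisfy $D_2(d_\theta\|\Phi)<\infty$. Let $\widehat J$ be the right side of~\eqref{eq:is}, computed on all $N$ samples with $w=\mathrm dd_\theta/\mathrm d\Phi$. With probability at least $1-\delta$,
\[
|\widehat J-J(\theta)|\le\frac{\Rmax}{1-\gamma}\sqrt{\frac{D_2(d_\theta\|\Phi)}{\delta N}}.
\]
In particular, if all samples come from a representative $\theta'$ of $\theta$, then with probability at least $1-\delta$,
\[
|\widehat J(\theta/\theta')-J(\theta)|\le\frac{\Rmax}{1-\gamma}\sqrt{\frac\sigma{\delta N}}.
\]
\end{theorem}

\subsection{Off-Policy Optimization}\label{sec:offpolicy}

Now let every $N_k\ge1$. Call a pair $(k,\theta)$ \emph{admissible} if $D_2(d_\theta\|d_{\theta_k})\le\sigma$, and call $\widehat\theta$ an \emph{IS maximizer} if some $(k,\widehat\theta)$ maximizes $\widehat J(\theta/\theta_k)$ over the admissible pairs. \citet{mutti2022} assert that, with probability at least $1-\delta$, an IS maximizer is sub-optimal by at most $\frac{\Rmax}{1-\gamma}\sqrt{2\sigma/(\delta N_k)}$. Their proof applies the evaluation bound to all policies at once, although it holds only for a policy fixed in advance. The conclusion fails as well.

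\begin{proposition}[Overfitting]\label{prop:overfit}
For every $N\ge1$, there are a CMP with one state and $4N$ actions, a policy space, a $4$-compression with $K=1$, and a reward with the following property. For every sample of size $N$, every IS maximizer is sub-optimal by $\frac14\frac{\Rmax}{1-\gamma}$.
\end{proposition}

This contradicts the asserted bound as soon as $N>128/\delta$. In tabular problems, a dimension factor repairs it.

\begin{theorem}[Loss of an IS Maximizer]\label{thm:offpolicy}
Let $\mathcal S$ and $\mathcal A$ be finite, let $m=K|\mathcal S||\mathcal A|$, and let $N=\min_kN_k$. With probability at least $1-\delta$, every IS maximizer $\widehat\theta$ satisfies
\[
\sup_{\theta\in\Theta}J(\theta)-J(\widehat\theta)\le\frac{\Rmax}{1-\gamma}\sqrt{\frac{2\sigma m}{\delta N}}.
\]
\end{theorem}

Since $m=4N$ in Proposition~\ref{prop:overfit}, the factor $\sqrt m$ cannot be replaced by $o(\sqrt m)$.

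\section{NUMERICAL ILLUSTRATION}\label{sec:numerical}

Table~\ref{tab:values} evaluates the closed-form bounds of Sections~\ref{sec:problem} and~\ref{sec:main}. It includes $\sigma=10$ and $\sigma=40$, the values used in the experiments of \citet{mutti2022}. For signed rewards, the printed bound lies below the true worst case at both values. The repaired logarithmic bound is valid there, but it exceeds the trivial bound of $2$, which the exact value never does.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\sigma=2$ & $\sigma=4$ & $\sigma=10$ & $\sigma=40$\\
\midrule
Worst case, rewards in $[0,\Rmax]$: $g(\sigma)$ & 0.500 & 0.750 & 0.900 & 0.975\\
Printed bound: $\sqrt{\log\sigma}$ & 0.833 & 1.177 & 1.517 & 1.921\\
Worst case, signed rewards: $2g(\sigma)$ & 1.000 & 1.500 & 1.800 & 1.950\\
Repaired bound: $\sqrt{2\log\sigma}$ & 1.177 & 1.665 & 2.146 & 2.716\\
\bottomrule
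\end{tabular}
\caption{Bounds on the loss $\epsilon$, in units of $\Rmax/(1-\gamma)$.}
\label{tab:values}
\end{table}

\section{DISCUSSION AND CONCLUSION}

In this paper, we derived the main guarantee for policy space compression from two quadratic identities and the linearity of expectation. The derivation identifies the exact worst-case loss and corrects the published constant. We also reproved the evaluation guarantees and corrected the one for off-policy optimization.

\subsection{Related Works}\label{sec:related}

The closest work is that of \citet{mutti2022}, who introduced the setting and all the guarantees discussed here. Theirs is the only earlier proof of the loss bound that we know. We keep its outer step, which compares a policy with its representative, and we remove the passage through relative entropy together with the two inequalities it requires. Later works study the sample complexity of compression~\citep{molaei2024} and compressions onto latent manifolds~\citep{fraschini2026}. The former also computes the total variation of particular pairs at R\'enyi divergence $\sigma$, among them one that attains $1-1/\sigma$.

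Neither Lemma~\ref{lem:excess} nor its method of proof is new. The lemma is the mean-variance bound of \citet{scarf1958} for the newsvendor problem, with the stock level set at the mean demand. Bounding a positive part by a parabola is the classical device for such problems, used there and in the stop-loss bound of \citet{bowers1969}. Since $\E_q[(w-1)_+]$ is a total variation distance, the lemma is also equivalent to the sharp inequality between total variation and $\chi^2$ divergence. \citet{reid2009} derive that inequality from an integral representation of $f$-divergences followed by an optimization. One can also reduce to distributions on a few points and optimize over those~\citep{harremoes2010,wienecke2026}. The identities~\eqref{eq:first} and~\eqref{eq:second} need no representation, reduction, or optimization. Our contribution is to apply this device to compressions, along with the resulting corrections.

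Finally, Proposition~\ref{prop:overfit} is an instance of the \emph{propensity overfitting} described by \citet{swaminathan2015}, and Theorem~\ref{thm:offpolicy} uses a routine Cauchy--Schwarz argument for uniform deviations.

\subsection{Limitations and Future Directions}

Our tightness result is a worst case over CMPs and rewards, so a specific environment may lose much less. Theorem~\ref{thm:offpolicy} covers only finite spaces, and larger ones call for a measure of the complexity of $\Theta$ in place of $m$. We have not addressed how to compute a compression. The remaining theorem of \citet{mutti2022} certifies the output of their planning algorithm. On finite spaces it amounts to $\sum_iu_i^2\le(\sum_iu_i)^2$ for $u_i\ge0$, which we see no way to shorten.

\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
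If $\sigma=1$, then $w=1$ almost surely. Otherwise, the left sides of~\eqref{eq:first} and~\eqref{eq:second} are at least $0$ and at least $w-1$, hence at least $(w-1)_+$. For $1<\sigma\le2$, we use~\eqref{eq:first} with $t=\sqrt{\sigma-1}$. Since $\E[w-1]=0$ and $\E[(w-1)^2]\le t^2$,
\[
\E[(w-1)_+]\le\frac{\E[(w-1)^2]+t^2}{4t}\le\frac t2.
\]
For $\sigma\ge2$, we use~\eqref{eq:second}:
\[
\E[(w-1)_+]\le\frac{\E[w^2]}{\sigma^2}+1-\frac2\sigma\le1-\frac1\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\in\Theta$, let $\theta'$ be a representative of $\theta$, and let $w=\mathrm dd_\theta/\mathrm dd_{\theta'}$. Under $d_{\theta'}$ we have $\E[w-1]=0$, and $0\le R-\inf R\le\spn(R)$ everywhere. Therefore
\[
(1-\gamma)\big(J(\theta)-J(\theta')\big)=\E\big[(w-1)(R-\inf R)\big]\le\spn(R)\,\E[(w-1)_+]\le\spn(R)\,g(\sigma).
\]
Replacing $\theta'$ by the best policy in $\Theta_\sigma$ and taking the supremum over $\theta$ proves the first inequality.

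For the second, the continuous functions $g(\sigma)^2$ and $\frac12\log\sigma$ both vanish at $\sigma=1$, so it suffices to compare derivatives. On $(1,2)$, we have $(g^2)'=\frac14\le\frac1{2\sigma}$. On $(2,\infty)$, we have $(g^2)'=\frac{2(\sigma-1)}{\sigma^3}=\frac1{2\sigma}-\frac{(\sigma-2)^2}{2\sigma^3}\le\frac1{2\sigma}$.
\end{proof}

This completes the proof of the main guarantee. The next two proofs show that it is sharp and relate it to the printed statement.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Give the two actions rewards $b$ and $a$, and identify a policy with its probability $\theta$ of playing the first. Let $q=\min\{1/2,1/\sigma\}$. In both regimes of $g$, we have $q+g(\sigma)\le1$ and $g(\sigma)^2=(\sigma-1)q(1-q)$. Take $\Theta=[q,q+g(\sigma)]$. For every $\theta\in\Theta$,
\[
D_2(d_\theta\|d_q)=\frac{\theta^2}q+\frac{(1-\theta)^2}{1-q}=1+\frac{(\theta-q)^2}{q(1-q)}\le\sigma,
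\]
so $\{q\}$ is a $\sigma$-compression. Its loss is $J(q+g(\sigma))-J(q)=(b-a)g(\sigma)/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Parts~(i) and~(ii) follow from Theorem~\ref{thm:main} with $\spn(R)\le\sqrt2\Rmax$ and $\spn(R)\le2\Rmax$, respectively.

For part~(iii), Theorem~\ref{thm:main} and Proposition~\ref{prop:tight} show that~\eqref{eq:printed} holds in all instances exactly when $h(\sigma):=4g(\sigma)^2-\log\sigma\le0$. On $(1,2]$, we have $h(\sigma)=\sigma-1-\log\sigma>0$. On $(2,\infty)$, we have $h'(\sigma)=(8\sigma-8-\sigma^2)/\sigma^3$, so $h$ increases up to $4+2\sqrt2$ and then decreases to $-\infty$. Hence $h$ has a unique zero $\sigma_0>1$, and it is positive on $(1,\sigma_0)$ and negative afterwards. Finally, $4(44/45)^2>3.82>\log45$ and $4(45/46)^2<3.828<\log46$, which places $\sigma_0$ in $(45,46)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sampling}}

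\begin{proof}[Proof of Theorem~\ref{thm:evaluation}]
The average of the laws of $x_1,\dots,x_N$ is $\Phi$. Hence $\E[\widehat J\,]=\E_\Phi[wR]/(1-\gamma)=J(\theta)$, and by independence
\[
(1-\gamma)^2\,\E\big[(\widehat J-J(\theta))^2\big]=\frac1{N^2}\sum_{n=1}^N\operatorname{Var}\big[w(x_n)R(x_n)\big]\le\frac{\E_\Phi[w^2R^2]}N\le\frac{\Rmax^2\,D_2(d_\theta\|\Phi)}N.
\]
Markov's inequality for the squared error gives the first claim. The second is the case $\Phi=d_{\theta'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overfit}]
Let $B$ be a set of $2N$ actions with reward $-\Rmax$, and give the other $2N$ actions reward $-\Rmax/2$. Let $\Theta$ consist of the uniform policy $\theta_0$ and, for each $T\subset B$ of size $N$, the policy $\theta_T$ that is uniform on $T$. Since $D_2(d_{\theta_T}\|d_{\theta_0})=4$, the set $\{\theta_0\}$ is a $4$-compression and every pair is admissible.

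Any $N$ samples miss at least $N$ actions of $B$. So some $T$ contains no sample, and $\widehat J(\theta_T/\theta_0)=0>\widehat J(\theta_0/\theta_0)$. Thus $\theta_0$ is never an IS maximizer. However, $(1-\gamma)J(\theta_0)=-\frac34\Rmax$, while $(1-\gamma)J(\theta_T)=-\Rmax$ for every $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offpolicy}]
Write $d_k=d_{\theta_k}$, and let $\widehat d_k$ be the empirical distribution of the $k$-th batch. We use vectors indexed by the pairs $(k,x)$ with $d_k(x)>0$, of which there are at most $m$. Define
\[
z(k,x):=R(x)\,\frac{\widehat d_k(x)-d_k(x)}{\sqrt{d_k(x)}}.
\]
Since $\widehat d_k(x)$ has mean $d_k(x)$ and variance at most $d_k(x)/N$, we get $\E\|z\|^2\le\Rmax^2m/N$. By Markov's inequality, $\|z\|\le\Rmax\sqrt{m/(\delta N)}$ with probability at least $1-\delta$. We work on this event.

For an admissible pair $(k,\theta)$, let $u_{k,\theta}$ have entry $d_\theta(x)/\sqrt{d_k(x)}$ at each $(k,x)$, and zero at each $(j,x)$ with $j\ne k$. Then
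\[
u_{k,\theta}\ge0,\qquad\|u_{k,\theta}\|^2=D_2(d_\theta\|d_k)\le\sigma,\qquad(1-\gamma)\big(\widehat J(\theta/\theta_k)-J(\theta)\big)=\langle u_{k,\theta},z\rangle.
\]
Let $(j,\widehat\theta)$ be a maximizing pair. Given $\theta\in\Theta$, choose $k$ so that $(k,\theta)$ is admissible. Two nonnegative vectors have a nonnegative inner product, so $\|u_{j,\widehat\theta}-u_{k,\theta}\|^2\le2\sigma$. Using $\widehat J(\theta/\theta_k)\le\widehat J(\widehat\theta/\theta_j)$ and the Cauchy--Schwarz inequality,
\[
(1-\gamma)\big(J(\theta)-J(\widehat\theta)\big)\le\langle u_{j,\widehat\theta}-u_{k,\theta},z\rangle\le\sqrt{2\sigma}\,\|z\|\le\Rmax\sqrt{\frac{2\sigma m}{\delta N}}.
\]
Taking the supremum over $\theta$ concludes the proof.
\end{proof}

\end{document}
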